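\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KK}{\mathcal{K}_n}
\newcommand{\wh}{\widehat}
\newcommand{\tP}{\tilde{P}}

\begin{document}
\title{Series Confidence Intervals after a Specification Search:\\ A Short Proof of Validity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kang (2019) shows that confidence intervals from a series regression remain valid after a search over the number of terms, provided that the critical value is a quantile of a suitable Gaussian maximum. This paper gives a short proof of that theorem under the original assumptions. One smooth test function supplies the Gaussian approximation, the passage to the estimated covariance matrix, and the anti-concentration bound. Neither a coupling nor a high-dimensional central limit theorem is invoked, and polynomial and exponential error tails are treated together. The only imported inequalities are Rosenthal's inequality and the matrix Bernstein inequality.

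\medskip
\noindent\textit{Keywords:} Series regression, Specification search, Simultaneous inference, Lindeberg method.

\noindent\textit{JEL classification:} C12, C14.
\end{abstract}

\section{Introduction}

Let $(y_i,x_i)$, $i=1,\dots,n$, be a random sample from the model
\begin{equation}\label{model}
y_i=g_0(x_i)+\varepsilon_i,\qquad E(\varepsilon_i\mid x_i)=0,
\end{equation}
with $y_i\in\mathbb{R}$ and $x_i\in\mathcal{X}\subset\mathbb{R}^{d_x}$. A researcher who estimates $g_0(x)$ by series regression usually tries several numbers of terms $K$ from a candidate set $\KK$ before reporting an interval. The main result of Kang (2019, Theorem 3.1) accounts for this search. It provides a simulated critical value $\wh c_{1-\alpha}(x)$ for the \textit{t}-statistics $\wh T_n(K,x)$ such that, under undersmoothing,
\[
\PP\Big(\max_{K\in\KK}|\wh T_n(K,x)|\le \wh c_{1-\alpha}(x)\Big)\to 1-\alpha .
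\]
The number of candidates may grow with $n$. For the interval at a data-dependent $\wh K$, only the selected specification has to be undersmoothed.

The original proof linearizes the \textit{t}-statistics and then applies the coupling inequality of Chernozhukov, Chetverikov, and Kato (2014a), which rests on Stein's method. That inequality involves three expected maxima, and each must be bounded under each of two tail conditions. The anti-concentration inequality of Chernozhukov, Chetverikov, and Kato (2014b) converts the coupling into a bound on distribution functions. A Sudakov--Fernique type bound then brings in the estimated covariance matrix, and a further argument handles $\wh K$.

We derive the theorem from two lemmas, both proved in full. Lemma \ref{lem:gauss} replaces the summands, one at a time, by Gaussian vectors with an \emph{arbitrary} correlation matrix, so the estimated matrix can be used from the start. Because the summands are identically distributed, the third-order remainder needs only the third moments of single coordinates and a crude tail term. This removes the coupling, its three expected maxima, and the separate Gaussian comparison. One integration by parts with the same test function gives anti-concentration. Lemma \ref{lem:lin} bounds all three linearization remainders by one moment inequality. The simultaneous and post-selection results are then two instances of a single statement.

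The techniques have known sources. Chatterjee (2005) combined the replacement method of Lindeberg (1922) with a smooth maximum. Chernozhukov, Chetverikov, and Kato (2013) exploited the stability of its weights under small shifts, and Deng and Zhang (2020) used Lindeberg comparisons with unmatched moments for the bootstrap. Anti-concentration of Gaussian maxima goes back to Nazarov (2003) and Chernozhukov, Chetverikov, and Kato (2015). A proof by integrating the softmax weights by parts appears in the preprint \textit{Intrinsic Geometry for Gaussian Anti-Concentration, Bootstrap and Approximations} (2026), where the smoothing is removed by a limit. We use a variant that works at a fixed level of smoothing. The decomposition of the estimator and the matrix concentration step follow Belloni, Chernozhukov, Chetverikov, and Kato (2015) and Chen and Christensen (2015). Our contribution is to combine these ideas into a short and complete argument.

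Much sharper Gaussian approximations are now available; see Chernozhukov, Chetverikov, Kato, and Koike (2026), Lopes and Masini (2026), and He and Cheng (2026). Quoting such a result would shorten the original argument, but would move the work into a much harder theorem. The proof below shows that this precision is not needed here.

Section \ref{sec:setup} defines the estimator, Section \ref{sec:point} states the theorem, and Section \ref{sec:concl} concludes. The entire proof is in Appendix \ref{sec:proofs}.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $|\cdot|_\infty$ for the largest absolute entry of a vector or matrix. Positive constants $c,C$ may change between occurrences and never depend on $n$ or $K$. The relation $a\lesssim b$ means $a\le Cb$ for large $n$. Maxima and sums over $K$ run over $\KK$.

\section{Setup}\label{sec:setup}

Fix $x\in\mathcal{X}$ and $\alpha\in(0,1)$. Let $P(K,\cdot)$ be a vector of $K$ basis functions and put $P_{Ki}=P(K,x_i)$. The bases may depend on $n$ and need not be nested. Define
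\begin{align*}
Q_K&=E[P_{Ki}P_{Ki}'], & \beta_K&=Q_K^{-1}E[P_{Ki}y_i], & r_n(K,\cdot)&=g_0(\cdot)-P(K,\cdot)'\beta_K,\\
\wh Q_K&=\frac1n\sum_{i=1}^n P_{Ki}P_{Ki}', & \wh\beta_K&=\wh Q_K^{-1}\frac1n\sum_{i=1}^nP_{Ki}y_i, & \wh g_n(K,x)&=P(K,x)'\wh\beta_K .
\end{align*}
With residuals $\wh\varepsilon_{Ki}=y_i-P_{Ki}'\wh\beta_K$, the population and sample scores are
\[
s_{Ki}=P(K,x)'Q_K^{-1}P_{Ki}\varepsilon_i,\qquad \wh s_{Ki}=P(K,x)'\wh Q_K^{-1}P_{Ki}\wh\varepsilon_{Ki}.
\]
They give the variance $V_n(K,x)=E[s_{Ki}^2]>0$, its sandwich estimator $\wh V_n(K,x)=n^{-1}\sum_i\wh s_{Ki}^{\,2}$, and the \textit{t}-statistic and standardized bias
\[
\wh T_n(K,x)=\frac{\sqrt n\,(\wh g_n(K,x)-g_0(x))}{\wh V_n(K,x)^{1/2}},\qquad
\nu_K=\frac{\sqrt n\,r_n(K,x)}{V_n(K,x)^{1/2}}.
\]

\begin{assumption}[Candidate set]\label{as:set}
$\KK=\{K_1<\dots<K_p\}$ is a nonrandom set of positive integers, $p$ may depend on $n$, and $K_1\to\infty$.
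\end{assumption}

Throughout, $L=1+\log p$, $\zeta_K=\sup_{z\in\mathcal{X}}\|P(K,z)\|$, and $\zeta=\max_K\zeta_K$.

\section{Pointwise Inference}\label{sec:point}

Consider the $p\times p$ matrices
\[
\Sigma_n(j,l)=\frac{E[s_{K_ji}s_{K_li}]}{\{V_n(K_j,x)V_n(K_l,x)\}^{1/2}},\qquad
\wh\Sigma_n(j,l)=\frac{n^{-1}\sum_i\wh s_{K_ji}\wh s_{K_li}}{\{\wh V_n(K_j,x)\wh V_n(K_l,x)\}^{1/2}}.
\]
Both are positive semidefinite with unit diagonal.\footnote{If some $\wh Q_K$ is singular or some $\wh V_n(K,x)$ is zero, put $\wh\Sigma_n=I$ and define the statistics arbitrarily. This event has vanishing probability by Assumption \ref{as:point}(iii) and the proof of Lemma \ref{lem:lin}.} Given the data, let $\wh Z\sim N(0,\wh\Sigma_n)$. Denote the conditional distribution function of $|\wh Z|_\infty$ by $\wh H_n$, and its $(1-\alpha)$ quantile by $\wh c_{1-\alpha}(x)$. The intervals of interest are
\[
CI(K)=\Big[\wh g_n(K,x)\pm\wh c_{1-\alpha}(x)\sqrt{\wh V_n(K,x)/n}\Big].
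\]
The following conditions are those of Kang (2019).

\begin{assumption}[Model]\label{as:model}
(i) The observations are i.i.d.\ and satisfy \eqref{model}. (ii) $\max_K\|Q_K^{-1}\|\lesssim1$, and there are $c_K,\ell_K$ with $\sup_{z}|r_n(K,z)|\le\ell_Kc_K$ and $E[r_n(K,x_i)^2]\le c_K^2$.
\end{assumption}

\begin{assumption}[Pointwise inference]\label{as:point}\leavevmode
\begin{enumerate}
\item[(i)] $\max_K\big\{L\zeta_K\sqrt{\log K/n}\,(1+\sqrt K\ell_Kc_K)+L\ell_Kc_K\big\}\to0$.
\item[(ii)] $\inf_zE(\varepsilon_i^2\mid x_i=z)>0$ and $\sup_zE(|\varepsilon_i|^3\mid x_i=z)<\infty$. Moreover, either (a) $\sup_zE(|\varepsilon_i|^q\mid x_i=z)<\infty$ for some $q\ge4$, or (b) $\sup_zE(e^{|\varepsilon_i|/C}\mid x_i=z)\le2$ for some $C>0$.
\item[(iii)] $\max_K|V_n(K,x)/\wh V_n(K,x)-1|=o_p(L^{-1})$ and $|\wh\Sigma_n-\Sigma_n|_\infty=o_p(L^{-2})$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Kang, 2019]\label{thm}
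Let Assumptions \ref{as:set}, \ref{as:model}, and \ref{as:point} hold, and let $\zeta^2L^3\log^5n/n\to0$. In case (a), let also $\zeta L\log^{3/4}n/n^{1/2-1/q}\to0$.
\begin{enumerate}
\item[(i)] If $\max_K|\nu_K|=o(L^{-1/2})$, then
\begin{gather}
\sup_{u\in\mathbb{R}}\Big|\PP\big(\max_K|\wh T_n(K,x)|\le u\big)-\wh H_n(u)\Big|=o_p(1),\label{kolm}\\
\PP\big(g_0(x)\in CI(K)\text{ for all }K\in\KK\big)=1-\alpha+o(1).\label{simul}
\end{gather}
\item[(ii)] If $\wh K\in\KK$ is any data-dependent choice with $\nu_{\wh K}=o_p(L^{-1/2})$, then
\begin{equation}\label{post}
\liminf_{n\to\infty}\PP\big(g_0(x)\in CI(\wh K)\big)\ge1-\alpha .
\end{equation}
\end{enumerate}
\end{theorem}

The left side of \eqref{kolm} is at most one. Taking expectations therefore gives the unconditional version, with $\PP(|\wh Z|_\infty\le u)$ in place of $\wh H_n(u)$ and $o(1)$ on the right.

\begin{remark}[The printed statement]
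We depart from the original in two places. First, Kang (2019) prints the Gaussian maximum as $\max_j\sum_i|\wh Z_{ij}|$, with independent $\wh Z_i\sim N(0,\wh\Sigma_n/n)$. That quantity is of order $\sqrt n$, so part (i) would be false as printed. The intended quantity is $\max_j|\sum_i\wh Z_{ij}|$, which has the law of $|\wh Z|_\infty$. This reading agrees with Section 5 of that paper and with the critical value $2.503$ in its application. Second, we write $L$ where the original has $\log p$. The conditions are equivalent for $p\ge2$, since then $\log p\le L\le3\log p$, and ours remain meaningful for $p=1$.
\end{remark}

\begin{remark}[Rate conditions]
The proof uses the rate conditions listed in the theorem only through their consequence
\begin{equation}\label{rho}
\rho_n:=B_n\,\zeta L\sqrt{\log n/n}\to0,\qquad
B_n=\begin{cases}n^{1/q}&\text{in case (a)},\\ \log^2n&\text{in case (b)}.\end{cases}
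\end{equation}
They can therefore be replaced by \eqref{rho}, which is slightly weaker.
\end{remark}

\section{Conclusion}\label{sec:concl}

The validity of series confidence intervals after a search over the number of terms follows from a linearization, a third-order Taylor expansion, and one Gaussian integration by parts. The argument allows a singular correlation matrix, non-nested bases, and a candidate set of fixed or growing size. Kang (2019) also gives companion results on confidence bands and on the partially linear model, which we do not treat.

\section*{References}
\begin{description}\setlength{\itemsep}{0pt}
\item[] \textsc{Belloni, A., V. Chernozhukov, D. Chetverikov, and K. Kato} (2015): ``Some New Asymptotic Theory for Least Squares Series: Pointwise and Uniform Results,'' \textit{Journal of Econometrics}, 186, 345--366.
\item[] \textsc{Chatterjee, S.} (2005): ``A Simple Invariance Theorem,'' arXiv:math/0508213.
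\item[] \textsc{Chen, X. and T. Christensen} (2015): ``Optimal Uniform Convergence Rates and Asymptotic Normality for Series Estimators under Weak Dependence and Weak Conditions,'' \textit{Journal of Econometrics}, 188, 447--465.
\item[] \textsc{Chernozhukov, V., D. Chetverikov, and K. Kato} (2013): ``Gaussian Approximations and Multiplier Bootstrap for Maxima of Sums of High-Dimensional Random Vectors,'' \textit{Annals of Statistics}, 41, 2786--2819.
\item[] \textsc{Chernozhukov, V., D. Chetverikov, and K. Kato} (2014a): ``Gaussian Approximation of Suprema of Empirical Processes,'' \textit{Annals of Statistics}, 42, 1564--1597.
\item[] \textsc{Chernozhukov, V., D. Chetverikov, and K. Kato} (2014b): ``Anti-Concentration and Honest, Adaptive Confidence Bands,'' \textit{Annals of Statistics}, 42, 1787--1818.
\item[] \textsc{Chernozhukov, V., D. Chetverikov, and K. Kato} (2015): ``Comparison and Anti-Concentration Bounds for Maxima of Gaussian Random Vectors,'' \textit{Probability Theory and Related Fields}, 162, 47--70.
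\item[] \textsc{Chernozhukov, V., D. Chetverikov, K. Kato, and Y. Koike} (2026): ``Sharp High-Dimensional Gaussian Approximations over Rectangles without Covariance Restrictions,'' arXiv:2611.21474.
\item[] \textsc{Deng, H. and C.-H. Zhang} (2020): ``Beyond Gaussian Approximation: Bootstrap for Maxima of Sums of Independent Random Vectors,'' \textit{Annals of Statistics}, 48, 3643--3671.
\item[] \textsc{He, H. and G. Cheng} (2026): ``The Optimal Rate in the High-Dimensional Central Limit Theorem for Rectangles,'' arXiv:2612.19649.
\item[] \textit{Intrinsic Geometry for Gaussian Anti-Concentration, Bootstrap and Approximations} (2026): preprint, arXiv:2612.24214.
\item[] \textsc{Kang, B.} (2019): ``Inference in Nonparametric Series Estimation with Specification Searches for the Number of Series Terms,'' arXiv:1909.12162.
\item[] \textsc{Lindeberg, J. W.} (1922): ``Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung,'' \textit{Mathematische Zeitschrift}, 15, 211--225.
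\item[] \textsc{Lopes, M. E. and R. Masini} (2026): ``High-Dimensional Gaussian and Bootstrap Approximation: Near $1/\sqrt n$ Rates with General Covariance,'' arXiv:2611.17923.
\item[] \textsc{Nazarov, F.} (2003): ``On the Maximal Perimeter of a Convex Set in $\mathbb{R}^n$ with Respect to a Gaussian Measure,'' in \textit{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 1807, Springer, 169--187.
\item[] \textsc{Pinelis, I.} (1994): ``Optimum Bounds for the Distributions of Martingales in Banach Spaces,'' \textit{Annals of Probability}, 22, 1679--1706.
\item[] \textsc{Tropp, J. A.} (2012): ``User-Friendly Tail Bounds for Sums of Random Matrices,'' \textit{Foundations of Computational Mathematics}, 12, 389--434.
\end{description}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries and Useful Lemmas}

We import two inequalities. Both are used only in Lemma \ref{lem:lin}.

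\medskip\noindent\textit{Matrix Bernstein inequality} (Tropp, 2012, Theorem 1.4, applied to $\pm X_i$). Let $X_i$ be independent, centered, symmetric $K\times K$ matrices with $\|X_i\|\le b$ and $\|\sum_iEX_i^2\|\le\sigma^2$. Then, for $t>0$,
\begin{equation}\label{bern}
\PP\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le2K\exp\Big(-\frac{t^2/2}{\sigma^2+bt/3}\Big).
\end{equation}

\noindent\textit{Rosenthal inequality} (Pinelis, 1994, Theorem 4.1). Let $m\ge2$. For each $j\le p$, let $X_{1j},\dots,X_{nj}$ be independent centered Euclidean vectors with $\sum_iE\|X_{ij}\|^2\le\sigma^2$ and $E\max_i\|X_{ij}\|^m\le b^m$. Then $(E\|\sum_iX_{ij}\|^m)^{1/m}\le C(\sqrt m\,\sigma+mb)$ with an absolute constant $C$. Summing the $m$th powers over $j$ gives
\begin{equation}\label{ros}
E\max_{j\le p}\Big\|\sum_iX_{ij}\Big\|\le Cp^{1/m}(\sqrt m\,\sigma+mb).
\end{equation}

Note also that if $G\in\mathbb{R}^p$ has standard normal coordinates, Jensen's inequality gives $\lambda E|G|_\infty\le\log(2pe^{\lambda^2/2})\le L+\lambda^2/2$ for all $\lambda>0$. Hence
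\begin{equation}\label{gmax}
E|G|_\infty\le\sqrt{2L}.
\end{equation}

\begin{lemma}[Gaussian approximation]\label{lem:gauss}
Let $\xi_1,\dots,\xi_n$ be i.i.d.\ centered vectors in $\mathbb{R}^p$ with covariance $\Sigma$, let $S=n^{-1/2}\sum_i\xi_i$, and let $M$ be any random variable on the same space. Let $G\sim N(0,\Gamma)$ for any correlation matrix $\Gamma$. For $\delta>0$, $\theta=L/\delta$, and $q\ge3$,
\[
\sup_u\big|\PP(M\le u)-\PP(|G|_\infty\le u)\big|\le\PP\big(\big|M-|S|_\infty\big|>\delta\big)+C(\delta\sqrt L+D),
\]
where $C$ is an absolute constant and
\[
D=\frac{\theta^2}{L}|\Sigma-\Gamma|_\infty+\frac{\theta^3}{L\sqrt n}\Big(1+\max_jE|\xi_{1j}|^3\Big)+nE\Big|\frac{\theta\xi_1}{\sqrt n}\Big|_\infty^q+\frac{p\theta^4}{n}.
\]
\end{lemma}

\begin{proof}
Replace $\xi_i$ and $G$ by $(\xi_i,-\xi_i)$ and $(G,-G)$ in $\mathbb{R}^{2p}$, and enlarge $\Sigma$ and $\Gamma$ accordingly. Then $|S|_\infty=\max_jS_j$ and $|G|_\infty=\max_jG_j$, while $|\Sigma-\Gamma|_\infty$ is unchanged. Fix a smooth $\psi$ with $0\le\psi'\le2$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $z\in\mathbb{R}^{2p}$, put
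\[
F(z)=\frac1\theta\log\sum_je^{\theta z_j},\qquad
\pi_j(z)=\frac{e^{\theta z_j}}{\sum_le^{\theta z_l}},\qquad
f_u(z)=\psi\Big(\frac{F(z)-u}{\delta}\Big).
\]
Since $\log(2p)\le L$, we have $0\le F(z)-\max_jz_j\le\delta$, and so
\begin{equation}\label{sandwich}
1\{\max_jz_j>u+\delta\}\le f_u(z)\le1\{\max_jz_j>u-\delta\}.
\end{equation}
Also $\nabla F=\pi$ and $\nabla^2F=\theta(\operatorname{diag}\pi-\pi\pi')$. As $1/\delta=\theta/L\le\theta$, it follows that $\sum_{j,l}|\partial_j\partial_lf_u|\le C\theta^2/L$.

\medskip\noindent\textit{Step 1: Replacement.}
Fix $z,h\in\mathbb{R}^{2p}$ and let $\phi(t)=\theta F(z+th)$ for $t\in[0,1]$. Then $\phi',\phi'',\phi'''$ are the mean, variance, and third central moment of a variable equal to $\theta h_j$ with probability $\pi_j(z+th)$. They are bounded in absolute value by $\mu$, $\mu^2$, and $8\mu^3$, where $\mu^3=\sum_j\pi_j(z+th)|\theta h_j|^3$. By the chain rule, the third derivative in $t$ of $f_u(z+th)=\psi((\phi(t)-\theta u)/L)$ is bounded by $C\mu^3/L$.

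If $|\theta h|_\infty\le1$, then $\pi_j(z+th)\le e^2\pi_j(z)$. Otherwise $\mu^3\le|\theta h|_\infty^s$ for every $s\ge3$. Thus, for all $z$, $h$, and $s\ge3$,
\begin{equation}\label{taylor}
\Big|f_u(z+h)-f_u(z)-h'\nabla f_u(z)-\tfrac12h'\nabla^2f_u(z)h\Big|
\le\frac CL\Big(\sum_j\pi_j(z)|\theta h_j|^3+|\theta h|_\infty^s\Big).
\end{equation}

Take i.i.d.\ copies $G_1,\dots,G_n$ of $G$, independent of the $\xi_i$, and put $W_i=n^{-1/2}(\sum_{k<i}\xi_k+\sum_{k>i}G_k)$. Then
\[
Ef_u(S)-Ef_u(G)=\sum_{i=1}^nE\big[f_u(W_i+\xi_i/\sqrt n)-f_u(W_i+G_i/\sqrt n)\big].
\]
Expand at $W_i$ by \eqref{taylor}, with $s=q$ for $\xi_i$ and $s=4$ for $G_i$. Since $W_i$ is independent of $(\xi_i,G_i)$, the linear terms have mean zero, and the quadratic terms contribute at most $C\theta^2|\Sigma-\Gamma|_\infty/L$ in total. Independence and $\sum_j\pi_j=1$ also give
\[
E\sum_j\pi_j(W_i)|\xi_{ij}|^3\le\max_jE|\xi_{1j}|^3,\qquad E\sum_j\pi_j(W_i)|G_{ij}|^3\le2 .
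\]
Together with $E|G|_\infty^4\le3p$, this proves
\begin{equation}\label{lind}
\sup_u|Ef_u(S)-Ef_u(G)|\le CD .
\end{equation}

\noindent\textit{Step 2: Moving the threshold.}
Let $k_u=-\partial f_u/\partial u$, so that $\nabla f_u=k_u\pi$ and $0\le k_u\le2/\delta\le2\theta$. Gaussian integration by parts gives $E[G'\varphi(G)]=\sum_{j,l}\Gamma_{jl}E[\partial_l\varphi_j(G)]$ for a smooth vector field $\varphi$ with bounded derivatives. Take $\varphi=(2+f_u)\pi$. With all functions evaluated at $G$,
\[
3E|G|_\infty\ge E[(2+f_u)\,\pi'G]=E\big[k_u\,\pi'\Gamma\pi+(2+f_u)\theta\,(1-\pi'\Gamma\pi)\big]\ge Ek_u ,
\]
because $\pi'\Gamma\pi\le1$ and $(2+f_u)\theta\ge k_u$. By \eqref{gmax}, the map $u\mapsto Ef_u(G)$ is therefore Lipschitz with constant $3\sqrt{2L}$.

\medskip\noindent\textit{Step 3: Removing the smoothing.}
With $\epsilon=\PP(|M-|S|_\infty|>\delta)$, \eqref{sandwich} yields
\begin{gather*}
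Ef_{u+2\delta}(S)-\epsilon\le\PP(M>u)\le Ef_{u-2\delta}(S)+\epsilon,\\
Ef_{u+\delta}(G)\le\PP(|G|_\infty>u)\le Ef_{u-\delta}(G).
\end{gather*}
By \eqref{lind} and Step 2, all four expectations lie within $C(\delta\sqrt L+D)$ of $Ef_u(G)$.
\end{proof}

From now on the hypotheses of Theorem \ref{thm} are in force and $n$ is large. Put
\[
\tP_{Ki}=Q_K^{-1/2}P_{Ki},\qquad a_K=\frac{Q_K^{-1/2}P(K,x)}{V_n(K,x)^{1/2}},\qquad
\xi_{iK}=a_K'\tP_{Ki}\varepsilon_i,\qquad S_K=\frac1{\sqrt n}\sum_i\xi_{iK}.
\]
The vectors $\xi_i=(\xi_{iK})_{K\in\KK}$ are i.i.d.\ and centered, with covariance $\Sigma_n$. We have $E[\tP_{Ki}\tP_{Ki}']=I$ and $\|\tP_{Ki}\|\lesssim\zeta_K$, and taking the trace shows that $K\lesssim\zeta_K^2$. The lower bound on the error variance gives $1=E\xi_{iK}^2\ge c\|a_K\|^2$. Consequently
\begin{equation}\label{mom}
\|a_K\|\lesssim1,\qquad |\xi_i|_\infty\lesssim\zeta|\varepsilon_i|,\qquad
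E|\xi_{iK}|^3\lesssim\zeta\,E(a_K'\tP_{Ki})^2\lesssim\zeta .
\end{equation}

To merge the two tail conditions, set $q=\log n$ in case (b), and in both cases let $m_q=\sup_zE(|\varepsilon_i|^q\mid x_i=z)^{1/q}$. In case (b), $n^{1/q}=e$, and $m_q\lesssim q$ because $t^q\le q^qe^t$ for $t\ge0$. By \eqref{rho}, $\zeta^2=o(n)$, so $K_p\le n$ and $L\lesssim\log n$. Since also $\log^2n\lesssim B_n$, in both cases we have
\begin{equation}\label{rates}
p\le K_p\lesssim\zeta^2,\qquad q\,m_q\,n^{1/q}\lesssim B_n,\qquad \zeta L^{7/2}/\sqrt n\lesssim\rho_n\to0 .
\end{equation}

\begin{lemma}[Linearization]\label{lem:lin}
We have
\[
\frac{\sqrt n\,(\wh g_n(K,x)-g_0(x))}{V_n(K,x)^{1/2}}=S_K-\nu_K+R_K,\qquad\max_K|R_K|=o_p(L^{-1/2}).
\]
\end{lemma}

\begin{proof}
Let $A_K=n^{-1}\sum_i\tP_{Ki}\tP_{Ki}'$. The matrices $X_i=(\tP_{Ki}\tP_{Ki}'-I)/n$ meet the conditions of \eqref{bern} with $b=\sigma^2=C\zeta_K^2/n$. Hence $\PP(\|A_K-I\|\ge t)\le2K\exp(-cnt^2/\zeta_K^2)$ for $t\le1$. Put $d_K=C_0\zeta_K\sqrt{\log K/n}$ with $cC_0^2=3$, so that $\max_Kd_K\to0$. The event
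\[
\mathcal{E}=\{\|A_K-I\|\le d_K\text{ for all }K\in\KK\}
\]
depends only on $x_1,\dots,x_n$, and $\PP(\mathcal{E}^c)\le2\sum_KK^{-2}\le2/(K_1-1)\to0$.

On $\mathcal{E}$, the vector $w_K=(A_K^{-1}-I)a_K$ satisfies $\|w_K\|\lesssim d_K$. Let $v_K=n^{-1/2}\sum_i\tP_{Ki}\,r_n(K,x_i)$. Substituting $y_i=P_{Ki}'\beta_K+r_n(K,x_i)+\varepsilon_i$ into $\wh\beta_K$ gives the stated identity with
\begin{equation}\label{rem}
R_K=\sum_i\gamma_{Ki}\varepsilon_i+a_K'v_K+w_K'v_K,\qquad\gamma_{Ki}=w_K'\tP_{Ki}/\sqrt n .
\end{equation}

For the first term, condition on a design in $\mathcal{E}$. Then
\[
\Big(\sum_i|\gamma_{Ki}|^q\Big)^{1/q}\le\Big(\sum_i\gamma_{Ki}^2\Big)^{1/2}=(w_K'A_Kw_K)^{1/2}\lesssim\zeta\sqrt{\log n/n}.
\]
So \eqref{ros} applies conditionally, with $m=q$ and $\sigma=b=Cm_q\zeta\sqrt{\log n/n}$. By \eqref{rates},
\[
E\Big[1_{\mathcal{E}}\max_K\Big|\sum_i\gamma_{Ki}\varepsilon_i\Big|\Big]\lesssim p^{1/q}q\,m_q\,\zeta\sqrt{\log n/n}\lesssim\rho_n/L=o(L^{-1/2}).
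\]

For the other two terms, we may discard any $K$ with $\ell_Kc_K=0$, since then $v_K=0$. The summands of $v_K$ are centered by the definition of $\beta_K$. Each of $a_K'v_K/(\ell_Kc_K)$ and $v_K/(\sqrt K\ell_Kc_K)$ is thus a sum to which \eqref{ros} applies with $\sigma=C$ and $b=C\zeta/\sqrt n$. Take $m=2L$, so that $p^{1/m}\le\sqrt e$. The expected maximum norm of each sum is then at most $C(\sqrt L+L\zeta/\sqrt n)\lesssim\sqrt L$. Therefore
\[
\max_K|a_K'v_K+w_K'v_K|=O_p(\sqrt L)\,\max_K\ell_Kc_K(1+d_K\sqrt K)=o_p(L^{-1/2}),
\]
because the last maximum is $o(1/L)$ by Assumption \ref{as:point}(i).
\end{proof}

\subsection{Proof of the Main Result}

\begin{proof}[Proof of Theorem \ref{thm}]
We claim that any random variables $M_n=|S|_\infty+o_p(L^{-1/2})$, with distribution functions $H_n$, satisfy
\begin{equation}\label{claim}
\sup_u|H_n(u)-\wh H_n(u)|=o_p(1)\qquad\text{and}\qquad\PP\big(M_n\le\wh c_{1-\alpha}(x)\big)\to1-\alpha .
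\end{equation}
Fix $\eta>0$ and use Lemma \ref{lem:gauss} with $\delta=\eta/\sqrt L$, that is, $\theta=L^{3/2}/\eta$. The lemma compares the nonrandom function $H_n$ with the Gaussian distribution function for every correlation matrix $\Gamma$. We may therefore evaluate the inequality at the realized value $\Gamma=\wh\Sigma_n$. By \eqref{mom}, \eqref{rates}, and Assumption \ref{as:point}(iii),
\[
D\le\frac{L^2|\wh\Sigma_n-\Sigma_n|_\infty}{\eta^2}+\frac{C\rho_n}{\eta^3}+\Big(\frac{C\rho_n}{\eta}\Big)^q+\frac{C\rho_n^2}{\eta^4}=o_p(1).
\]
Thus $\sup_u|H_n(u)-\wh H_n(u)|\le C\eta+o_p(1)$. As $\eta$ is arbitrary, the first half of \eqref{claim} follows.

Write $\wh c=\wh c_{1-\alpha}(x)$. The coordinates of $\wh Z$ are conditionally standard normal, so $\wh H_n$ is continuous and $\wh H_n(\wh c)=1-\alpha$. For any small $\epsilon>0$, we then have $|H_n(\wh c)-(1-\alpha)|\le\epsilon$ with probability tending to one. Hence
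\begin{align*}
\PP(M_n\le\wh c)&\le\PP\big(H_n(M_n)\le1-\alpha+\epsilon\big)+o(1)\le1-\alpha+\epsilon+o(1),\\
\PP(M_n>\wh c)&\le\PP\big(H_n(M_n-)\ge1-\alpha-\epsilon\big)+o(1)\le\alpha+\epsilon+o(1).
\end{align*}
Here $H_n(\cdot\,-)$ is the left limit, and the last inequality in each line holds for any random variable and its own distribution function. This proves \eqref{claim}.

Applying \eqref{claim} to $M_n=|S|_\infty$, and using \eqref{gmax} with Markov's inequality, gives $|S|_\infty=O_p(\sqrt L)$. By Lemma \ref{lem:lin} and Assumption \ref{as:point}(iii), uniformly in $K$,
\begin{equation}\label{stud}
\wh T_n(K,x)=\{1+o_p(L^{-1})\}(S_K-\nu_K+R_K)=S_K-\{1+o_p(1)\}\nu_K+o_p(L^{-1/2}).
\end{equation}

In part (i), \eqref{stud} shows that $M_n=\max_K|\wh T_n(K,x)|$ equals $|S|_\infty+o_p(L^{-1/2})$. The two halves of \eqref{claim} are then \eqref{kolm} and \eqref{simul}.

In part (ii), \eqref{stud} shows the same for $M_n=\max\{|S|_\infty,|\wh T_n(\wh K,x)|\}$. Since $M_n\le\wh c$ implies $g_0(x)\in CI(\wh K)$, \eqref{claim} gives \eqref{post}.
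\end{proof}

\end{document}
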